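\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pr}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{note}{Note}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}

\title{Joint order restricted estimation in an additive hazard model:\\ exact asymptotic risk and an oracle inequality with constant one}
\author{Claude}
\date{Autonomous unpublished manuscript}

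\begin{document}
\maketitle

\begin{abstract}
In this paper we study the maximum likelihood estimator of the $p+1$ parameter functions in Aalen's additive hazard model, when each function is monotone in a known direction. We assume that $p$ is fixed, that the design is bounded and nonsingular, and that the parameter stays in the interior of a known compact convex set on which the hazards are positive. No smoothness is assumed. We show that $n^{2/3}$ times the integrated chi-square loss of the fitted hazard converges in mean to a constant. This constant is at most the sum of the corresponding constants for $p+1$ oracles, each of which estimates one function and knows all the others. It is strictly smaller unless, at almost every time, the covariates whose effects have a nonzero derivative are orthogonal with respect to the Fisher information. The local asymptotic minimax risk lies between $1/4$ and $2^{4/3}$ times the same constant, for every $p$ and every such design, and the maximum likelihood estimator satisfies the upper bound. Componentwise isotonisation can be worse by an arbitrarily large factor.
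\end{abstract}

\section{Introduction}

This paper is about the cost of estimating several monotone covariate effects at once, from right censored survival data. In Aalen's additive model \cite{aalen,abgk}, an individual with covariates $z_1,\ldots,z_p$ has the hazard
\begin{equation}\label{eq:model}
h(t\mid z)=\beta_0(t)+\beta_1(t)z_1+\cdots+\beta_p(t)z_p=z^T\beta(t).
\end{equation}
Anevski and Merai \cite{am} proposed to take each $\beta_k$ monotone: decreasing for an early onset effect and increasing for a late onset effect. They isotonise each coordinate of Aalen's least squares estimator separately. They obtain the pointwise rate $n^{1/3}$ with a Chernoff limit, and they show that the rate cannot be improved.

Their lower bound is proved by fixing all the parameter functions but one. It is thus a bound for an \emph{oracle}, who knows the other $p$ functions. This leaves open the questions that are specific to regression. How much is lost because the other functions are unknown? How does the loss depend on the number of covariates and on their correlation? Is there an estimator that is nearly optimal for every design? The rate is the same for all designs, so these are questions about constants.

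We answer them for the joint maximum likelihood estimator $\hat\beta$ and the loss
\[
L(b-\beta)=\int_0^\tau (b-\beta)^TI(t)(b-\beta)\,dt ,
\]
where $I(t)$ is the Fisher information matrix at time $t$. This is the chi-square loss of the fitted hazard. Throughout, $p$ is fixed, the design is bounded and nonsingular, and $\beta$ stays in the interior of a known compact convex set on which the hazards are positive. We prove that $n^{2/3}L(\hat\beta-\beta)$ converges in mean to a constant $\cR(\beta)$, and that
\begin{equation}\label{eq:intro}
\cR(\beta)\;\le\;\sum_{k=0}^p\gamma\int_0^\tau\big(\beta_k'(t)^2I_{kk}(t)\big)^{1/3}dt,\qquad \gamma\approx0.664 .
\end{equation}
The $k$'th term on the right is exactly the limiting risk of the oracle's maximum likelihood estimator of $\beta_k$. Equality holds if and only if $I_{jk}\beta_j'\beta_k'=0$ almost everywhere for all $j\ne k$. In a regular parametric model the two sides of the analogous relation are equal for every design, both being the number of parameters. Under order restrictions, correlation between the covariates makes the joint risk \emph{strictly smaller} than the sum of the oracle risks.

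We also prove that the local asymptotic minimax risk lies between $\cR(\beta)/4$ and $2^{4/3}\cR(\beta)$. These factors do not depend on $p$, on the design or on the censoring. The componentwise estimator satisfies no bound of this kind.

There is related earlier work. For one smooth, strictly monotone function the limit of the integrated error is known, see Durot \cite{durot}. In additive isotonic regression, where the components have different arguments, Mammen and Yu \cite{my} show that each component behaves asymptotically like its oracle. In \eqref{eq:model} all components have the same argument, and they remain coupled in the limit. Groeneboom, Maathuis and Wellner \cite{gmw} derived a coupled pointwise limit for the particular information matrix of current status data with competing risks, and studied its risk by simulation. Lu, Goeman and Putter \cite{lgp} treat maximum likelihood in \eqref{eq:model} without order restrictions.

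Two Gaussian inequalities are close to the one behind \eqref{eq:intro}. Mourtada \cite[Theorem 5.2]{mourtada} proved that the logarithm of the Wills functional is subadditive under Minkowski sums. The preprint \cite[Theorem 3 and Corollary 4]{minorants} proves a transport form of the Gaussian correlation inequality. It deduces that the expected squared distance from a Gaussian vector is subadditive over intersections of centred convex sets. The non-strict finite-dimensional comparison that we use is of the same nature, and we claim no priority for it. We prove a version with a remainder term, and show that the remainder survives in the limit. Our lower bound uses an inequality of Khribch and Ch\'erief-Abdellatif \cite{kc}. The idea of reading the loss of a constrained estimator from a penalised Gaussian supremum goes back at least to Chatterjee \cite{chatterjee}, and the comparison of free and fixed boundary conditions is borrowed from statistical mechanics. To our knowledge Theorems \ref{th:risk}--\ref{th:minimax} are new.

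The remaining sections are arranged as follows. Section \ref{sec:model} gives the model and the assumptions, and Section \ref{sec:est} the estimators. In Section \ref{sec:gauss} we study a Gaussian limit problem, and show in Proposition \ref{pr:comp} that its value decreases when correlation is introduced. In Section \ref{sec:risk} we derive the exact asymptotic risk, Theorem \ref{th:risk}, and the oracle inequality with its case of equality, Theorem \ref{th:oracle}. Section \ref{sec:minimax} contains the minimax bounds, Theorem \ref{th:minimax}, and the comparison with the componentwise estimator. Section \ref{sec:disc} is a discussion.

\section{The survival analysis setting}\label{sec:model}

We follow $n$ independent and identically distributed individuals over the time interval $[0,\tau]$. Individual $i$ has a covariate vector $z_i$ in a set $\mathcal Z\subset\R^{p+1}$, an event time $T_i$ with hazard \eqref{eq:model}, and a censoring time $C_i$ which is independent of $T_i$ given $z_i$. Put $N_i(t)=1\{T_i\le t\wedge C_i\}$ and $Y_i(t)=1\{T_i\wedge C_i\ge t\}$. Then
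\[
M_i(t)=N_i(t)-\int_0^tY_i(t')z_i^T\beta(t')\,dt',\qquad i=1,\ldots,n,
\]
are orthogonal martingales \cite{abgk}.

Each $\beta_k$ is monotone in a known direction, which may depend on $k$. If $\beta_k$ is decreasing we change the signs of both $\beta_k$ and the $k$'th coordinate of $z$. We may therefore take all the $\beta_k$ nondecreasing. A vector valued function is called nondecreasing if all its coordinates are.

\begin{ass}\label{as:1}
The set $\mathcal Z$ is bounded, and the matrix $\E[Y_1(\tau)z_1z_1^T]$ is nonsingular.
\end{ass}

\begin{ass}\label{as:2}
There is a known compact convex set $\Theta\subset\R^{p+1}$ with $\inf_{z\in\mathcal Z,\theta\in\Theta}z^T\theta>0$. The function $\beta$ is nondecreasing, and the closure of its range lies in the interior of $\Theta$.
\end{ass}

Jumps, flat pieces and singular parts are allowed, and $\beta'$ denotes the derivative, which exists almost everywhere. The information matrix and the loss are
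\[
I(t)=\E\Big[\frac{Y_1(t)z_1z_1^T}{z_1^T\beta(t)}\Big],\qquad
L(u)=\int_0^\tau u^TIu\,dt=\E\int_0^\tau Y_1(t)\frac{(z_1^Tu(t))^2}{h(t\mid z_1)}\,dt .
\]
The eigenvalues of $I(t)$ are bounded away from $0$ and $\infty$. We call $t\in(0,\tau)$ \emph{regular} if $I$ is continuous at $t$ and $\beta$ is differentiable at $t$. Almost every $t$ is regular.

\section{The joint order restricted estimator}\label{sec:est}

Let $\cB$ be the set of nondecreasing functions $b:[0,\tau]\to\Theta$. The log-likelihood
\[
\ell_n(b)=\sum_{i=1}^n\Big\{\int_0^\tau\log(z_i^Tb)\,dN_i-\int_0^\tau Y_iz_i^Tb\,dt\Big\}
\]
is concave, and by Helly's selection theorem it attains its maximum on $\cB$. The \emph{joint estimator} $\hat\beta$ is any measurable maximiser. It involves no bandwidth, and none of the limits below depends on $\Theta$.

The $k$'th \emph{oracle estimator} $\hat\beta^{(k)}$ maximises $\ell_n$ over those $b\in\cB$ that have $b_j=\beta_j$ for all $j\neq k$. Its loss is $\int I_{kk}(\hat\beta^{(k)}_k-\beta_k)^2dt$.

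\section{The Gaussian limit problem}\label{sec:gauss}

We write $|\cdot|$ for the Euclidean norm and $\TV(v;J)$ for the sum of the total variations of the coordinates of $v$ on $J$. The positive constants $c,C$ may change from line to line. Our first lemma controls the noise, both here and in the survival model.

\begin{lem}\label{lem:smooth}
Let $J$ be a compact interval of length $|J|\ge1$, let $0<\eta\le1$, and let $w$ be a c\`adl\`ag vector function on $J$ which is continuous or of bounded variation. Let $m$ be the least integer such that each coordinate of $w$ oscillates by at most $\eta$ on each of $m$ equal closed subintervals of $J$. Then, for every $v$ of bounded variation,
\begin{equation}\label{eq:smooth}
\Big|\int_Jv\cdot dw\Big|\le\eta\,\TV(v;J)+Cm\int_J|v|\,ds ,
\end{equation}
where $C$ depends only on the dimension.

Suppose that $w$ is a martingale whose jumps are at most $\delta\geq 0$ and whose predictable variations have densities at most $C_0$. Let $l$ be a positive integer with $l\delta\le1$. Then, outside an event of probability $Ce^{-cl}$, each coordinate oscillates by at most $\eta$ on every subinterval of length $|J|/l$. In particular $\Prob(m>l)\le Ce^{-cl}$. Here $c,C$ depend only on $\eta$, $C_0$, the dimension and an upper bound for $|J|$.
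\end{lem}

\begin{proof}
Let $\bar w$ interpolate $w$ linearly on the $m$ subintervals. The coordinates of $w-\bar w$ are bounded by $\eta$ and vanish at both ends of $J$. Integration by parts gives $|\int v\cdot d(w-\bar w)|\le\eta\TV(v;J)$. The coordinates of $\bar w$ have slopes at most $m$ in absolute value, and \eqref{eq:smooth} follows.

A martingale that starts at zero, has jumps at most $\delta$ and has predictable variation at most $\sigma^2$ leaves $[-x,x]$ with probability at most $2\exp(-x^2/(2\sigma^2+2\delta x))$, see \cite{vdg}. Apply this with $x=\eta/4$ on each of $l$ equal subintervals.
\end{proof}

We mostly use \eqref{eq:smooth} in the following form: for every $c>0$ there is a $C$ such that
\begin{equation}\label{eq:smooth2}
\Big|\int_Jv\cdot dw\Big|\le\eta\,\TV(v;J)+c\int_J|v|^2ds+C|J|m^2 .
\end{equation}

Let $I$ be a positive definite matrix, $a\in[0,\infty)^{p+1}$ a vector of slopes, and $W$ a Brownian motion with covariance matrix $I$. For $K,\lambda>0$ define
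\begin{gather*}
G_\lambda(v)=\int_0^Kv\cdot dW-\frac\lambda2\int_0^Kv^TIv\,ds,\\
\cM_K(a)=\{v:\ v(s)+as\text{ is nondecreasing on }[0,K]\},\\
\cD_K(a)=\{v\in\cM_K(a):\ v(0)=v(K)=0\}.
\end{gather*}
Thus $G_1(v)$ is the log-likelihood ratio of the perturbation $v$ of the function $as$, observed in white noise.

Functions in the sets $\cD_K(a)$ can be concatenated, so $\E\sup_{\cD_K(a)}G_1$ is superadditive in $K$. It is nonnegative. It is also $O(K)$, by \eqref{eq:smooth2} on unit intervals, since $\TV(v)\le2K\sum a_k$ on $\cD_K(a)$. We can therefore define
\begin{equation}\label{eq:Psi}
\Psi(I,a)=\lim_{K\to\infty}\frac1K\,\E\sup_{\cD_K(a)}G_1,\qquad R(I,a)=\frac23\Psi(I,a).
\end{equation}
The limit is also the supremum over $K$. By \eqref{eq:smooth}, $G_\lambda$ is continuous on $\cD_K(a)$ for the $L^2$ norm, so its supremum is an increasing limit of maxima over finite sets. In particular $\Psi$ is measurable.

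The function $\Psi$ is nondecreasing in $a$, and coordinates with $a_k=0$ may be deleted. Rescaling $v$ and time gives, for $\lambda,x,y>0$,
\begin{equation}\label{eq:scale}
\lim_{K\to\infty}\frac1K\,\E\sup_{\cD_K(a)}G_\lambda=\lambda^{-1/3}\Psi(I,a),\qquad
\Psi(xI,ya)=x^{1/3}y^{2/3}\Psi(I,a).
\end{equation}
Indeed, the substitution $v(s)=\lambda^{-2/3}\tilde v(\lambda^{2/3}s)$ gives the first identity, and with $\lambda=\sqrt x$ the dependence on $x$. The substitution $v(s)=y^{1/3}\tilde v(y^{2/3}s)$ gives the dependence on $y$.

The boundary condition may be replaced by an arbitrarily small penalty.

\begin{lem}\label{lem:free}
Let $0<\eta\le1$ and $F_K=\sup_{v\in\cM_K(a)}\{G_\lambda(v)-2\eta\TV(v)\}$. If all $a_k>0$, then as $K\to\infty$ through the integers,
\[
\limsup K^{-1}\E F_K\le\lambda^{-1/3}\Psi(I,a).
\]
\end{lem}

\begin{proof}
Let $m_l$ be the number in Lemma \ref{lem:smooth} for $W$ on $[l-1,l]$, and put $\Xi=\sum_{l\le K}m_l^2\ge K$. By \eqref{eq:smooth2}, the interval $[l-1,l]$ contributes at most $Cm_l^2-c\int_{l-1}^l|v|^2$ to the criterion. Hence $F_K\le C\Xi$, and we need only consider $v$ with $\int|v|^2\le C\Xi$. We have $v_k\ge v_k(l)-a_k$ on $[l,l+1]$ and $v_k\le v_k(l)+a_k$ on $[l-1,l]$. Therefore $\sum_{0<l<K}|v(l)|^2\le C\Xi$.

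Let $q=\lceil K^{3/4}\rceil$. There are integers $i\in[q,2q]$ and $j\in[K-2q,K-q]$ such that
\[
|v(i)|,\ |v(j)|\le r\min_ka_k,\qquad\text{where } r=\lceil C(\Xi/q)^{1/2}\rceil .
\]
Suppose that $r\le q$. Let $\tilde v$ equal $v$ on $[i,j]$, vanish outside $(i-r,j+r)$, and be linear on the two remaining intervals. Then $\tilde v\in\cD_K(a)$. Bounding the contribution of the two linear pieces by \eqref{eq:smooth2}, we get
\[
F_K\le\sup_{\cD_K(a)}G_\lambda+C\sum_{l\le2q\text{ or }l>K-2q}m_l^2+Cr^3 .
\]
This also holds if $r>q$, because then $F_K\le C\Xi\le Cqr^2\le Cr^3$. The last two terms have expectation $O(q+(K/q)^{3/2})=o(K)$.
\end{proof}

The next lemma is the algebraic core of the paper. Let $H=\bigoplus_k H_k$ be an orthogonal sum of Euclidean spaces. Let $Q$ be a positive definite operator on $H$ whose diagonal blocks are identities. Say that a subspace $\cS$ \emph{splits} if $\cS=\bigoplus_k(\cS\cap H_k)$. To such a subspace we associate the orthogonal projection $P$ on $\cS$, and the operator $\Gamma$ which inverts $PQP$ on $\cS$ and vanishes on $\cS^\perp$. Note that $\Gamma Q\Gamma=\Gamma$.

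\begin{lem}\label{lem:matrix}
Let $\cS$ and $\cS'$ split, with associated operators $P,\Gamma$ and $P',\Gamma'$. Put $\Delta=\Gamma-\Gamma'$. Then
\[
\tr\big((\Id-Q)\Delta Q\Delta\big)\ \ge\ \frac{1}{2\|Q\|}\,\big\|(\Id-P')P(Q-\Id)P\big\|_{\HS}^2 ,
\]
where $\|\cdot\|$ is the operator norm and $\|\cdot\|_\HS$ the Hilbert--Schmidt norm.
\end{lem}

\begin{proof}
A singular value decomposition in each $H_k$ gives orthonormal bases $(e_i)_{i\in A}$ of $\cS$ and $(e_i')_{i\in A'}$ of $\cS'$ with the following properties. Each basis vector lies in one $H_k$. For $i\in A\cap A'$, the vectors $e_i$ and $e_i'$ lie in the same $H_k$. For $i\ne j$, we have $\langle e_i,e_j'\rangle=0$. Put $c_i=\langle e_i,e_i'\rangle$ for $i\in A\cap A'$, and $c_i=0$ otherwise. With $X=Q^{1/2}$ define
\[
x_i=Xe_i,\qquad x_i^*=X\Gamma e_i,\qquad y_i=Xe_i',\qquad y_i^*=X\Gamma'e_i' .
\]
Since $X$ is an isometry on each $H_k$, the vectors $x_i,y_i$ have length one, and $\langle x_i,y_i\rangle=c_i$. Also $\langle x_i^*,x_i\rangle=1$, so that $|x_i^*|^2-1=|x_i^*-x_i|^2\ge0$. The same holds for $y_i^*$.

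The operators $\Pi=X\Gamma X=\sum x_i^*x_i^T$ and $\Pi'=X\Gamma'X=\sum y_i^*y_i^T$ are the orthogonal projections on $X\cS$ and $X\cS'$. The trace in the lemma is the difference between
\begin{align*}
\|X\Delta\|_\HS^2&=\sum_{A}|x_i^*|^2+\sum_{A'}|y_i^*|^2-2\sum_{A\cap A'}c_i\langle x_i^*,y_i^*\rangle\\
\text{and}\qquad\|\Pi-\Pi'\|_\HS^2&=\sum_A\langle x_i^*,(\Id-\Pi')x_i\rangle+\sum_{A'}\langle y_i^*,(\Id-\Pi)y_i\rangle .
\end{align*}
We compare the two index by index. For $i\in A\cap A'$ let $t_i=|x_i^*|^2+|y_i^*|^2-2c_i\langle x_i^*,y_i^*\rangle$. Since $\Id-\Pi$ annihilates $x_i$ and $x_i^*$,
\begin{align*}
2\langle y_i^*,(\Id-\Pi)y_i\rangle&=2\langle y_i^*-c_ix_i^*,(\Id-\Pi)(y_i-c_ix_i)\rangle\\
&\le|y_i^*-c_ix_i^*|^2+1-c_i^2\ =\ t_i-(1-c_i^2)(|x_i^*|^2-1).
\end{align*}
By symmetry $2\langle x_i^*,(\Id-\Pi')x_i\rangle\le t_i$. An index in $A\setminus A'$ contributes at least $|x_i^*|^2-|x_i^*|\ge\frac12(|x_i^*|^2-1)$ to the difference. An index in $A'\setminus A$ contributes at least $|y_i^*|^2-|y_i^*|\ge0$. Hence the trace is at least
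\[
\tfrac12\sum_A(1-c_i^2)|x_i-x_i^*|^2 .
\]
Finally $PX(x_i-x_i^*)=P(Q-\Id)e_i$, so that $|x_i-x_i^*|^2\ge|P(Q-\Id)e_i|^2/\|Q\|$. Since $\sum_A(1-c_i^2)e_ie_i^T=P(\Id-P')P$, the lemma follows.
\end{proof}

\begin{pr}\label{pr:comp}
Divide the coordinates into groups, let $D$ be the corresponding block diagonal part of $I$, and put $I_\alpha=(1-\alpha)D+\alpha I$. Then $\Psi(I_\alpha,a)$ is nonincreasing in $\alpha\in[0,1]$. If each group is a single coordinate, and $I_{jk}a_ja_k\ne0$ for some $j\ne k$, then it is strictly decreasing.
\end{pr}

\begin{proof}
After deleting coordinates we may assume that all $a_k>0$.

$(i)$ \emph{A periodic finite-dimensional problem.} Let $K,N$ be integers and regard $[0,K)$ as a circle. Let $H$ consist of the vector functions that are constant on the cells $[j/N,(j+1)/N)$, with the inner product $\int v^TDv'\,ds$. The groups divide $H$ into orthogonal subspaces. Multiplication by $D^{-1}I_\alpha$ is a positive definite operator $Q_\alpha$ on $H$, whose diagonal blocks are identities. If $W$ has covariance $I_\alpha$, then on $H$
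\[
G_1(v)=\langle v,\xi\rangle-\tfrac12\langle v,Q_\alpha v\rangle,\qquad\xi\sim N(0,Q_\alpha).
\]
Let $\cP$ be the polyhedron of those $v\in H$ for which, for every $k$, all jumps of $v_k$ on the circle are at least $-a_k/N$. Put $f(\alpha)=\E\max_\cP G_1$. We claim that
\begin{equation}\label{eq:disc}
\lim_{K\to\infty}\limsup_{N\to\infty}\big|K^{-1}f(\alpha)-\Psi(I_\alpha,a)\big|=0 .
\end{equation}

Averaging a function $v\in\cD_K(a)$ over the cells gives an element of $\cP$, whose value of $G_1$ tends to $G_1(v)$. By Fatou's lemma, $\liminf_Nf(\alpha)\ge\E\sup_{\cD_K(a)}G_1$. For the other direction, let $\sigma$ be the sawtooth function that has slope $-a$ and mean zero on each cell. If $v\in\cP$, then $v+\sigma\in\cM_K(a)$, $\TV(v+\sigma)\le4K\sum a_k$ and $G_1(v)=G_1(v+\sigma)-G_1(\sigma)$. Since $\E G_1(\sigma)\to0$, we get $\limsup_Nf(\alpha)\le\E F_K+8\eta K\sum a_k$, with $\lambda=1$. As $\eta$ is arbitrary, Lemma \ref{lem:free} gives \eqref{eq:disc}.

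$(ii)$ \emph{The derivative of $f$.} The maximiser $v=v(\xi)$ is a Lipschitz function of $\xi$. Call a grid point a \emph{knot} of $v_k$ if the jump of $v_k$ there exceeds $-a_k/N$. Let $\cS$ be the space of functions in $H$ whose $k$'th coordinate jumps only at knots of $v_k$, for every $k$. This space splits. On the set of $\xi$ that give a fixed system of knots, $v$ maximises $G_1$ over a fixed translate of $\cS$, so that $v=\Gamma\xi+\text{constant}$. Hence the Jacobian of $v$ is $\Gamma$, almost everywhere.

By rotation invariance $\E v$ is a constant function. Constants may be added to the elements of $\cP$, so $\xi-Q_\alpha v$ is orthogonal to the constants. It follows that $\E v=0$.

The derivative of $Q_\alpha$ is $\dot Q=(Q_\alpha-\Id)/\alpha$. The gradient of $\max_\cP G_1$ with respect to $\xi$ is $v$. Gaussian integration by parts gives
\[
f'(\alpha)=\tfrac12\E\tr(\dot Q\Gamma)-\tfrac12\E\langle v,\dot Qv\rangle
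=\tfrac12\tr\big(\dot Q(\E\Gamma-\mathrm{Cov}\,v)\big).
\]
Let $\xi'=r\xi+\sqrt{1-r^2}\,\tilde\xi$, where $\tilde\xi$ is an independent copy of $\xi$, and mark the objects that belong to $\xi'$ by a prime. The Gaussian covariance identity \cite{hpa} states that $\mathrm{Cov}\,v=\int_0^1\E[\Gamma Q_\alpha\Gamma']\,dr$. The pair $(\xi,\xi')$ is exchangeable and $\Gamma Q_\alpha\Gamma=\Gamma$. Therefore $\E\Gamma-\mathrm{Cov}\,v=\frac12\int_0^1\E[\Delta Q_\alpha\Delta]\,dr$, and Lemma \ref{lem:matrix} yields
\begin{equation}\label{eq:deriv}
f'(\alpha)\le-\frac1{8\alpha\|Q_\alpha\|}\int_0^1\E\big\|(\Id-P')P(Q_\alpha-\Id)P\big\|_\HS^2\,dr\ \le\ 0 .
\end{equation}
With \eqref{eq:disc} this proves the first statement.

$(iii)$ \emph{The spacing of the knots.} Now let each group be a single coordinate. After rescaling and relabelling the coordinates we have $D=\Id$ and $I_{01}\ne0$. The constants below do not depend on $\alpha$, $K$ or $N$.

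Since $G_1(v)\ge0$ and $\TV(v)\le CK$, the bound \eqref{eq:smooth2} gives $\E\int|v|^2\le CK$ and $\E\langle v,\xi\rangle\le CK$. The total number of knots is $\dim\cS=\tr(Q_\alpha\Gamma)$, and by Stein's identity its expectation is $\E\langle v,\xi\rangle$. If $v_k$ has no knot in an arc of length $x\geq2$, then the integral of $v_k^2$ over the arc is at least $cx^3$. By rotation invariance we conclude that, for any arc $J$ of length $x$,
\begin{align}
\Prob(v_k\text{ has a knot in }J)&\le Cx&&(x\ge1/N),\label{eq:few}\\
\Prob(v_k\text{ has no knot in }J)&\le Cx^{-2}&&(x\ge2).\label{eq:many}
\end{align}

Consider a \emph{window}, by which we mean an arc of length $12x$. In it choose consecutive arcs $J_1,\ldots,J_6$ of length $x$, separated by gaps of length $x$. Call the window \emph{good} if
\begin{itemize}
\item[(a)] $v_0$ has knots in $J_1$ and $J_4$, and $v_1$ has knots in $J_2,J_3,J_5$ and $J_6$;
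\item[(b)] no knot of $v_1$ in the window is within distance $\epsilon$ of a knot of $v_1'$.
\end{itemize}
By \eqref{eq:many} we can fix $x$ so that (a) has probability at least $3/4$. For (b) we use Nelson's hypercontractive inequality \cite{nelson}, in the form
\[
\Prob(\xi\in B,\ \xi'\in B)\le\Prob(\xi\in B)^{2/(1+r)}\qquad\text{for all Borel sets }B.
\]
If (b) fails, then one of $C/\epsilon$ fixed arcs of length $3\epsilon$ contains knots of both $v_1$ and $v_1'$. Let $r\le1/2$ and $N\ge1/\epsilon$. By \eqref{eq:few}, this event has probability at most $C\epsilon^{-1}\epsilon^{4/3}$. We can thus fix $\epsilon<1$ so that each window is good with probability at least $1/2$.

$(iv)$ \emph{The remainder is proportional to $K$.} In a good window, let $y$ be the indicator of the arc between knots of $v_0$ in $J_1$ and $J_4$. Placed in coordinate $0$, it belongs to $\cS$. Apply the operator in \eqref{eq:deriv} to it. Coordinate $1$ of the image is $\alpha I_{01}(\Id-P_1')P_1y$, where $P_1$ averages between consecutive knots of $v_1$, and $P_1'$ does the same for $v_1'$.

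The function $P_1y$ equals $1$ between the knots of $v_1$ in $J_2$ and $J_3$. It equals $0$ between those in $J_5$ and $J_6$. In between it decreases, in at most two steps. So it drops by at least $1/2$ at some knot $s_0$ of $v_1$, and it is monotone on $(s_0-\epsilon,s_0+\epsilon)$. By (b), the function $P_1'P_1y$ is constant on that interval. Hence
\[
\int\big((\Id-P_1')P_1y\big)^2ds\ge\frac\epsilon8,\qquad\text{while}\qquad\int y^2ds\le12x .
\]
The circle contains $\lfloor K/12x\rfloor$ disjoint windows, and their functions $y$ are orthogonal. For $r\le1/2$ and large $K,N$, the expectation in \eqref{eq:deriv} is therefore at least $c\alpha^2K$. Thus $f'(\alpha)\le-c\alpha K$. By \eqref{eq:disc}, for $\alpha_1<\alpha_2$,
\[
\Psi(I_{\alpha_2},a)\le\Psi(I_{\alpha_1},a)-c(\alpha_2^2-\alpha_1^2).\qedhere
\]
\end{proof}

Let $Z$ have Chernoff's distribution, that is, the law of the location of the maximum of a standard two-sided Brownian motion minus $s^2$. Put $\gamma=4^{2/3}\E Z^2$. Numerically $\gamma\approx0.664$, see \cite{gw}.

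\begin{cor}\label{cor:gauss}
We have
\[
R(I,a)\le\gamma\sum_k(a_k^2I_{kk})^{1/3},
\]
with equality if and only if $I_{jk}a_ja_k=0$ for all $j\ne k$. Moreover $\Psi(I,a+\eta\mathbf 1)\to\Psi(I,a)$ as $\eta\downarrow0$, where $\mathbf 1=(1,\ldots,1)$.
\end{cor}

\begin{proof}
For a block diagonal matrix, $\Psi$ is the sum of the values for the blocks. The first statement therefore follows from Proposition \ref{pr:comp} and \eqref{eq:scale}, once we show that $R(1,1)=\gamma$.

For $I=a=1$, let $v_K$ maximise $G_1$ on $\cD_K(1)$. The functions $K^{-1}\E\sup G_\lambda$ are convex in $\lambda$. By \eqref{eq:scale} their derivatives at $\lambda=1$ converge, which gives $K^{-1}\E\int v_K^2\to R(1,1)$. Now $v_K(s)+s$ is the slope of the greatest convex minorant of $W(s)+s^2/2$ on $[0,K]$, truncated to $[0,K]$. If $v_K(s)>x>0$, then $s+x<K$, and $W(s+x)-W(s')\ge(s+x-s')^2/2$ for some $s'\le s$. This has probability at most $Ce^{-cx^3}$, and the lower tail is treated in the same way. By the usual switch relation, $v_K(s)$ converges in law to $4^{1/3}Z$ as $s\to\infty$ and $K-s\to\infty$. Hence $R(1,1)=4^{2/3}\E Z^2$.

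For the last statement use the groups $A=\{k:a_k>0\}$ and $B=A^c$, and write $I_A,I_B$ for the diagonal blocks. By Proposition \ref{pr:comp}, monotonicity and \eqref{eq:scale},
\[
\Psi(I,a)\le\Psi(I,a+\eta\mathbf 1)\le(1+C\eta)^{2/3}\Psi(I_A,a_A)+\eta^{2/3}\Psi(I_B,\mathbf 1).
\]
Since $\Psi(I_A,a_A)=\Psi(I,a)$, the proof is complete.
\end{proof}

\section{The asymptotic risk results for the estimators}\label{sec:risk}

Define
\[
\cR(\beta)=\int_0^\tau R(I(t),\beta'(t))\,dt,\qquad
\cR_k(\beta)=\gamma\int_0^\tau\big(\beta_k'(t)^2I_{kk}(t)\big)^{1/3}dt .
\]
These are finite by Corollary \ref{cor:gauss}, since $\beta'$ is integrable.

For use in Section \ref{sec:minimax}, we prove the next two lemmas when the true parameter is a sequence $b_n\in\cB$ with $\sup_t|b_n-\beta|\to0$. The law of $(z_i,C_i)$ is kept fixed. The martingales $M_i$ are those under $b_n$, while $I$ and $L$ still refer to $\beta$.

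Let $d_n=n^{-1/3}$. To $b\in\cB$ we associate $u=b-b_n$ and the rescaled function
\[
v(s)=u(d_ns)/d_n,\qquad 0\le s\le\tau/d_n .
\]
These functions form a convex set $\cV_n$ which contains $0$. On it $\sup|v|+\TV(v)\le Cn^{1/3}$. Let $\hat v$ correspond to $\hat\beta$, and write $\Lambda_n(v)=\ell_n(b)-\ell_n(b_n)$. With $\zeta_i=z_i/(z_i^Tb_n)$, put
\begin{gather*}
w(s)=d_n\sum_i\int_0^{d_ns}\zeta_i\,dM_i,\qquad w^*(s)=d_n\sum_i\int_0^{d_ns}\zeta_i\zeta_i^T\,dM_i,\\
\|v\|^2=\int v(s)^TI(d_ns)v(s)\,ds=nL(u),\qquad G_{n,\lambda}(v)=\int v\cdot dw-\frac\lambda2\|v\|^2 .
\end{gather*}
The martingales $w,w^*$ have jumps $O(d_n)$, and their predictable variations have bounded densities. For $w$ the density is $I_n(d_ns)$, where $I_n=n^{-1}\sum_iY_iz_iz_i^T/(z_i^Tb_n)$.

For fixed $\eta\in(0,1]$, let $\Omega_n$ be the event that $\sup_t|I_n(t)-I(t)|\le\eta$ and that all coordinates of $w,w^*$ oscillate by at most $\eta$ on all intervals of length $n^{-1/6}$. Then $\Prob(\Omega_n^c)$ tends to zero faster than any power of $n$. For the oscillations this follows from Lemma \ref{lem:smooth}. For $I_n$, note that $\E I_n\to I$ uniformly. The functions $Y_i(t)z_iz_i^T/(z_i^T\theta)$ are bounded, entrywise monotone in $t$ and Lipschitz in $\theta\in\Theta$, so Hoeffding's inequality applies to a bounded number of brackets.

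The quantities $\|v\|^2$ and $G_{n,\lambda}(v)$ are bounded on $\cV_n$ by a power of $n$. We may therefore ignore $\Omega_n^c$ when we take their moments. On $\Omega_n$, the number $m$ of Lemma \ref{lem:smooth} for an interval of bounded length is at most $Cn^{1/6}$, and all moments of $m1_{\Omega_n}$ are bounded.

\begin{lem}\label{lem:quad}
Suppose that Assumptions \ref{as:1} and \ref{as:2} hold. Then $n^{-1/3}\|\hat v\|^2$ is bounded in $L^2$, and
\[
G_{n,1}(\hat v)\ge\sup_{\cV_n}G_{n,1}-o_P(n^{1/3}).
\]
\end{lem}

\begin{proof}
$(i)$ \emph{Expansion of the likelihood.} With $\psi(x)=x-\log(1+x)$ we have the identity
\begin{equation}\label{eq:lik}
\Lambda_n(v)=\int v\cdot dw-\sum_i\int\psi(\zeta_i^Tu)\,dN_i .
\end{equation}
By Assumption \ref{as:2}, $1+\zeta_i^Tu$ is bounded away from zero. So $x=\zeta_i^Tu$ satisfies $x^2/(2\kappa)\le\psi(x)\le\kappa x^2/2$, where $\kappa=1+C|u|$ is bounded. Furthermore
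\[
\sum_i\int\kappa^{\pm1}(\zeta_i^Tu)^2dN_i=\int\kappa^{\pm1}v^TI_nv\,ds+d_n^{-1}\int\kappa^{\pm1}uu^T\cdot dw^* ,
\]
where on the right $\kappa$, $u$ and $I_n$ are evaluated at $d_ns$. The last integrand has bounded total variation, and its norm is at most $Cd_n^2|v|^2$. Apply \eqref{eq:smooth} on intervals of length between $1$ and $2$. On $\Omega_n$, this bounds the last term in absolute value by $C\eta n^{1/3}+Cn^{-1/6}\|v\|^2$. Thus on $\Omega_n$, for large $n$ and all $v\in\cV_n$,
\begin{equation}\label{eq:sandwich}
\frac12\int\kappa^{-1}v^TIv\,ds-\varrho\ \le\ \int v\cdot dw-\Lambda_n(v)\ \le\ \frac12\int\kappa\,v^TIv\,ds+\varrho .
\end{equation}
Here $\varrho=C\eta(n^{1/3}+\|v\|^2)$, and $C$ does not depend on $\eta$.

$(ii)$ \emph{The rate.} Fix a small $\eta$. By \eqref{eq:sandwich} and \eqref{eq:smooth2}, on $\Omega_n$ every $v\in\cV_n$ with $\Lambda_n(v)\ge0$ or $G_{n,1}(v)\ge0$ satisfies $\|v\|^2\le Cn^{1/3}+C\sum_lm_l^2$. The sum runs over the $O(n^{1/3})$ intervals just used. This proves the first statement. It also shows that for the second we need only consider $v$ with $\|v\|^2\le An^{1/3}$, for an arbitrary fixed $A$.

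$(iii)$ \emph{Truncation.} For such a $v$ we have $\int_0^\infty x\,\mathrm{Leb}\{|v|>x\}\,dx\le Cn^{1/3}$. So there is a level $x\in[n^{1/5},n^{1/4}]$ for which $B=\{|v|>x\}$ satisfies $x^2\,\mathrm{Leb}(B)\le Cn^{1/3}/\log n$. Let $\tilde v$ be $v$ with each coordinate truncated to $[-x,x]$. Then
\[
\tilde v=v\text{ outside }B,\qquad\int_B|\tilde v|^2=o(n^{1/3}),\qquad\sup|d_n\tilde v|\to0 .
\]
The median of three nondecreasing functions is nondecreasing, so Assumption \ref{as:2} gives $\tilde v\in\cV_n$ for large $n$. By \eqref{eq:smooth}, on $\Omega_n$,
\[
\Big|\int(v-\tilde v)\cdot dw\Big|\le C\eta n^{1/3}+Cn^{1/6}x^{-1}\|v\|^2 .
\]
We combine this with \eqref{eq:sandwich} and use that $\eta$ is arbitrary. Up to errors that are $o_P(n^{1/3})$ uniformly in $v$,
\[
\Lambda_n(\tilde v)=G_{n,1}(\tilde v),\qquad
\Lambda_n(v)\le G_{n,1}(\tilde v)-c\int_B|v|^2,\qquad
G_{n,1}(v)=G_{n,1}(\tilde v)-\frac12\int_Bv^TIv .
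\]
For $v=\hat v$ we have $\Lambda_n(v)\ge\Lambda_n(\tilde v)$. Hence $\int_B|\hat v|^2=o_P(n^{1/3})$, and so $\Lambda_n(\hat v)\le G_{n,1}(\hat v)+o_P(n^{1/3})$. For a general $v$ we get $G_{n,1}(v)\le\Lambda_n(\tilde v)+o_P(n^{1/3})\le\Lambda_n(\hat v)+o_P(n^{1/3})$. These two bounds prove the lemma.
\end{proof}

We next describe a family of perturbations of $\beta$, which will be used twice. Let $\epsilon_n\to0$ and $n^{1/3}\epsilon_n\to\infty$, and put
\begin{equation}\label{eq:U}
U_n=\{b\in\cB:\ \sup_t|b(t)-\beta(t)|\le\epsilon_n\}.
\end{equation}
Fix $K$. Let $t_j=jKd_n$, and call the intervals $[t_j,t_{j+1}]\subset[0,\tau]$ \emph{blocks}. A block is \emph{usable} if $|\beta(t_{j+1})-\beta(t_j)|\le\epsilon_n$. A \emph{shape} is a vector $\varphi$ of nondecreasing maps $\varphi_k:[0,K]\to[0,K]$ that fix $0$ and $K$. To insert the shape $\varphi$ in block $j$ is to replace $\beta$ there by
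\[
b_k(t_j+d_ns)=\beta_k(t_j)+d_na^{(j)}_k\varphi_k(s),\qquad a^{(j)}=\frac{\beta(t_{j+1})-\beta(t_j)}{Kd_n}.
\]
For large $n$, inserting arbitrary shapes in usable blocks gives an element of $U_n$. If $t$ is regular, the block that contains $t$ is usable for large $n$, and on it
\begin{equation}\label{eq:shape}
d_n^{-1}(b_k-\beta_k)(t_j+d_ns)\to\beta_k'(t)(\varphi_k(s)-s)\qquad\text{uniformly in }s\in[0,K].
\end{equation}
As $\varphi$ varies, these limits fill out $\cD_K(\beta'(t))$.

\begin{lem}\label{lem:value}
Suppose that Assumptions \ref{as:1} and \ref{as:2} hold, and put $H_n(\lambda)=n^{-1/3}\sup_{\cV_n}G_{n,\lambda}$. For every $\lambda>0$,
\[
\limsup_{n\to\infty}\E H_n(\lambda)\le\tfrac32\lambda^{-1/3}\cR(\beta).
\]
If $b_n=\beta$, then $H_n(\lambda)$ converges in probability to the right hand side.
\end{lem}

\begin{proof}
$(i)$ \emph{Decoupling.} Fix $\eta$ and an integer $K$. For $0\le t\le\tau-Kd_n$ let $J=[t/d_n,t/d_n+K]$, and let $X_n(t)$ be the supremum of
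\[
\int_Jv\cdot dw-\frac\lambda2\int_Jv^TI(d_ns)v\,ds-2\eta\TV(v;J)
\]
over all $v$ for which $v(s)+b_n(d_ns)/d_n$ is nondecreasing on $J$. By \eqref{eq:smooth2} we have $0\le X_n(t)\le Cm^2$, and the supremum may be restricted to functions with
\begin{equation}\label{eq:apriori}
\TV(v;J)+\int_J|v|^2\le Cm^2 .
\end{equation}
These bounds do not use the monotonicity constraint. Put $x_n(t)=\E[X_n(t)1_{\Omega_n}]$, and $x_n(t)=0$ for other $t$.

Cut $[0,\tau/d_n]$ at the points $y+jK$, omitting those within distance $1$ of the ends. The two end pieces contribute $O(1)$ in expectation to the penalised criterion. The total penalty is at most $C\eta n^{1/3}$ on $\cV_n$. Averaging over $y\in[0,K)$, we obtain
\begin{equation}\label{eq:decouple}
\E H_n(\lambda)\le C\eta+\frac1K\int_0^\tau x_n(t)\,dt+o(1),
\end{equation}
where $C$ does not depend on $\eta$ or $K$.

$(ii)$ \emph{A linear parameter function is least favourable.} Choose $r_n\to0$ such that $d_n+\sup|b_n-\beta|=o(r_n)$. In \eqref{eq:decouple} we may replace $x_n(t)$ by its average $\bar x_n(t)$ over $[t,t+r_n]$. Fix a regular $t$, and consider the Gaussian problem with matrix $I(t)$. For nondecreasing $g$ on $[0,K]$ let
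\[
\Phi(g)=\E\sup\{G_\lambda(v)-2\eta\TV(v):\ v+g\text{ is nondecreasing}\}.
\]
Put $g_{t'}(s)=(b_n(t'+d_ns)-b_n(t'))/d_n$. We claim that $x_n(t')=\Phi(g_{t'})+o(1)$, uniformly in $t'\in[t,t+r_n]$.

To see this, take any sequence of such points $t'$. By Rebolledo's martingale central limit theorem \cite[Theorem II.5.1]{abgk}, the process $w(t'/d_n+\cdot)-w(t'/d_n)$ converges in law to $W$ on $[0,K]$. We may realise this as almost sure uniform convergence. By \eqref{eq:apriori} and its Gaussian analogue, both suprema may be restricted to functions with $\sup|v|+\TV(v)=O_P(1)$. Integration by parts then shows that the suprema differ by $o_P(1)$. They are uniformly integrable, after restriction to $\Omega_n$, and the claim follows.

The criterion is concave in $v$, and the constraint is convex in the pair $(v,g)$. Hence $\Phi$ is concave. By \eqref{eq:apriori} and Helly's theorem it is also upper semicontinuous under pointwise convergence. Jensen's inequality gives $\bar x_n(t)\le\Phi(\bar g)+o(1)$, where $\bar g$ is the average of the $g_{t'}$. The function $\bar g$ is absolutely continuous, and
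\[
\bar g'(s)=\frac{b_n(t+r_n+d_ns)-b_n(t+d_ns)}{r_n}\to\beta'(t)\qquad\text{uniformly on }[0,K].
\]
For large $n$, therefore, $\Phi(\bar g)\le\E F_K$, with $F_K$ as in Lemma \ref{lem:free} for $I(t)$ and $a=\beta'(t)+\eta\mathbf 1$.

By \eqref{eq:smooth2}, $K^{-1}\E F_K$ is bounded uniformly in $K$ and $t$. We use the reverse Fatou lemma in \eqref{eq:decouple}, first as $n\to\infty$ and then as $K\to\infty$. Lemma \ref{lem:free} gives
\[
\limsup_n\E H_n(\lambda)\le C\eta+\lambda^{-1/3}\int_0^\tau\Psi(I(t),\beta'(t)+\eta\mathbf 1)\,dt .
\]
Let $\eta\downarrow0$. Corollary \ref{cor:gauss} and dominated convergence give the first statement.

$(iii)$ \emph{The lower bound.} Let $b_n=\beta$, and let $\varphi^1,\varphi^2,\ldots$ be $L^2$-dense among the shapes. Fix an integer $A$. For $t$ in a usable block, take the largest value of $G_{n,\lambda}$ obtained by inserting one of $\varphi^1,\ldots,\varphi^A$ in that block alone, and truncate it to $[0,A]$. Call the result $X_n^A(t)$, and put $X_n^A(t)=0$ for other $t$. The criterion is additive over blocks, so
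\[
H_n(\lambda)\ge\frac1K\int_0^\tau X_n^A(t)\,dt .
\]
Let $t$ be regular. By \eqref{eq:shape} and Rebolledo's theorem, $X_n^A(t)$ converges in law to the corresponding truncated maximum $X^A(t)$ in the Gaussian problem with parameters $I(t),\beta'(t)$. For two different regular points the convergence is joint. The limits are then independent, since martingale integrals over disjoint blocks have zero covariation.

By bounded convergence, the variance of $\int X_n^A\,dt$ tends to zero and its mean tends to $\int\E X^A(t)\,dt$. Now let $A\to\infty$ and then $K\to\infty$. By Fatou's lemma and \eqref{eq:scale}, $H_n(\lambda)\ge\frac32\lambda^{-1/3}\cR(\beta)-o_P(1)$. Since $H_n(\lambda)\ge0$, this and the first statement imply convergence in probability.
\end{proof}

We can now state the first two main results.

\begin{theorem}\label{th:risk}
Suppose that Assumptions \ref{as:1} and \ref{as:2} hold, and that $\beta$ is the true parameter. Then, as $n\to\infty$,
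\[
n^{2/3}L(\hat\beta-\beta)\to\cR(\beta),\qquad n^{2/3}L(\hat\beta^{(k)}-\beta)\to\cR_k(\beta),\quad k=0,\ldots,p,
\]
in probability and in mean.
\end{theorem}

\begin{proof}
Write $L_n=n^{2/3}L(\hat\beta-\beta)=n^{-1/3}\|\hat v\|^2$. By Lemma \ref{lem:quad}, for every $\lambda>0$,
\[
H_n(\lambda)\ge n^{-1/3}G_{n,\lambda}(\hat v)\ge H_n(1)-\tfrac12(\lambda-1)L_n-o_P(1).
\]
Lemma \ref{lem:value} turns this into $(\lambda-1)L_n\ge3(1-\lambda^{-1/3})\cR(\beta)-o_P(1)$. Letting $\lambda$ tend to $1$ from each side, we get $L_n\to\cR(\beta)$ in probability. The convergence also holds in mean, because $L_n$ is bounded in $L^2$.

For the oracle, the same proofs apply with $v$ restricted to its $k$'th coordinate. The limit is $\int R(I_{kk},\beta_k')\,dt$, which is $\cR_k(\beta)$ by Corollary \ref{cor:gauss}.
\end{proof}

\begin{theorem}\label{th:oracle}
Suppose that Assumptions \ref{as:1} and \ref{as:2} hold, and that $\beta$ is the true parameter. Then
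\[
\lim_{n\to\infty}n^{2/3}\,\E L(\hat\beta-\beta)\ \le\ \sum_{k=0}^p\lim_{n\to\infty}n^{2/3}\,\E L(\hat\beta^{(k)}-\beta).
\]
Equality holds if and only if $I_{jk}(t)\beta_j'(t)\beta_k'(t)=0$ for almost every $t$ and all $j\ne k$.
\end{theorem}

\begin{proof}
By Theorem \ref{th:risk} the two sides are $\cR(\beta)$ and $\sum_k\cR_k(\beta)$. Apply Corollary \ref{cor:gauss} at each regular $t$, and integrate.
\end{proof}

\begin{note}
Suppose that the $k$'th covariate, $k\geq1$, is nonnegative, as a dose or an exposure indicator is. Then $I_{0k}(t)\neq0$ for all $t$. The inequality is then strict as soon as $\beta_0'\beta_k'\ne0$ on a set of positive measure.
\end{note}

\begin{note}\label{note:gain}
The gain can be large. Let $I=\mathbf 1\mathbf 1^T+\epsilon\Id$ and $a=\mathbf 1$. Write $W$ as a sum of two Brownian motions, one for each term of $I$. Since $v\in\cD_K(\mathbf 1)$ implies $\sum_kv_k\in\cD_K(p+1)$, we get
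\[
R(I,a)\le\gamma(p+1)^{2/3}+\gamma\epsilon^{1/3}(p+1).
\]
The sum of the oracle values exceeds $\gamma(p+1)$.
\end{note}

\section{Asymptotic minimax bounds}\label{sec:minimax}

Note \ref{note:gain} shows that the sum of the oracle risks can greatly overstate the difficulty of the joint problem. We now show that $\cR(\beta)$ measures it correctly, up to absolute constants.

We use the following result \cite[Theorem 1]{kc}. Let $V$ be a square integrable random vector in a Euclidean space, and let $\xi$ be a standard Gaussian vector, coupled with $V$ in any way. Let $\mathrm{mmse}(x)$ be the Bayes risk, under squared error, for estimating $V$ from $xV+\xi'$, where $\xi'$ is standard Gaussian and independent of $V$. Then
\begin{equation}\label{eq:kc}
\E\langle V,\xi\rangle\le\sqrt2\int_0^\infty\mathrm{mmse}(x)\,dx .
\end{equation}

Consider the problem of estimating $v\in\cD_K(a)$ from $Iv\,ds+dW$, with the loss $\int(\hat v-v)^TI(\hat v-v)\,ds$. Let $\rho_K(I,a)$ be the supremum of the Bayes risks over all finitely supported priors. Product priors show that $\rho_K$ is superadditive in $K$. Hence $\rho_K/K$ converges to $\rho=\sup_K\rho_K/K$.

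\begin{lem}\label{lem:bayes}
For every positive definite $I$ and every $a\in[0,\infty)^{p+1}$ we have $R(I,a)\le4\rho(I,a)$.
\end{lem}

\begin{proof}
Let $V$ maximise $G_1$ over a finite subset of $\cD_K(a)$. Give the span of this subset the inner product $\int v^TIv'ds$. On the span, $\int v\cdot dW=\langle v,\xi\rangle$ with $\xi$ standard Gaussian. Put $r=\E\langle V,V\rangle$.

The map that sends $xv$ to $x^{2/3}v(x^{-2/3}\,\cdot)$ is an isometry from $x\cD_K(a)$ onto $\cD_{Kx^{2/3}}(a)$. Therefore
\[
\mathrm{mmse}(x)\le\min\{r,\ x^{-2}\rho_{Kx^{2/3}}\}\le\min\{r,\ K\rho x^{-4/3}\}.
\]
The right hand side has the integral $4r^{1/4}(K\rho)^{3/4}$. By \eqref{eq:kc},
\[
\E G_1(V)\le4\sqrt2\,r^{1/4}(K\rho)^{3/4}-r/2\le6K\rho ,
\]
the maximum over $r$ being attained at $r=4K\rho$. Letting the finite subset increase to a dense one gives $\Psi\le6\rho$.
\end{proof}

\begin{theorem}\label{th:minimax}
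Suppose that Assumptions \ref{as:1} and \ref{as:2} hold. Let $\epsilon_n\to0$ and $n^{1/3}\epsilon_n\to\infty$, and let $U_n$ be the neighbourhood \eqref{eq:U}. Then
\[
\tfrac14\cR(\beta)\le\liminf_{n\to\infty}\inf_{\check\beta}\sup_{b\in U_n}n^{2/3}\E_bL(\check\beta-b)
\le\limsup_{n\to\infty}\sup_{b\in U_n}n^{2/3}\E_bL(\hat\beta-b)\le2^{4/3}\cR(\beta),
\]
where the infimum is over all estimators $\check\beta$.
\end{theorem}

\begin{proof}
$(i)$ \emph{The upper bound.} Let the true parameter be any sequence $b_n\in U_n$. For $0<x<1$ we have $x\hat v\in\cV_n$. Lemma \ref{lem:quad} gives $G_{n,1}(x\hat v)\le G_{n,1}(\hat v)+o_P(n^{1/3})$, that is,
\[
\int\hat v\cdot dw\ge\tfrac12(1+x)\|\hat v\|^2-o_P(n^{1/3}).
\]
As $x$ is arbitrary, $\frac34n^{-1/3}\|\hat v\|^2\le H_n(1/2)+o_P(1)$. The left hand side is uniformly integrable. By Lemma \ref{lem:value},
\[
\limsup_n n^{2/3}\E_{b_n}L(\hat\beta-b_n)\le\tfrac43\cdot\tfrac32\cdot2^{1/3}\cR(\beta)=2^{4/3}\cR(\beta).
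\]

$(ii)$ \emph{A prior.} Fix $K$. A finitely supported prior $\pi$ on the shapes gives a prior on $\cD_K(a)$, through $v_k(s)=a_k(\varphi_k(s)-s)$. Its Bayes risk $r(\pi;I,a)$ in the Gaussian problem is continuous in $(I,a)$, and $\rho_K=\sup_\pi r(\pi;\cdot,\cdot)$. By Lindel\"of's theorem there is a sequence $\pi_1,\pi_2,\ldots$ that gives the same supremum for all $(I,a)$.

Fix an integer $A$. For each usable block $j$, choose an $l\le A$ that maximises $r(\pi_l;I(t_j),a^{(j)})$. Insert in the block a shape drawn from $\pi_l$, independently of the other blocks. For large $n$ this defines a prior on $U_n$, and the minimax risk is at least its Bayes risk.

$(iii)$ \emph{The Bayes risk.} The log-likelihood $\ell_n$ is a sum over the blocks, so the shapes are also independent under the posterior. The Bayes risk for the loss $nL$ is therefore the sum, over the blocks, of the expected posterior variances in the norm $\|\cdot\|$.

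Consider the block that contains a regular point $t$. Let the true parameter $b_n$ be any sequence in the support of the prior. After passing to a subsequence, we may assume that the index $l$ and the true shape in this block do not depend on $n$. The posterior weight of a shape $\varphi$ is proportional to $\pi_l(\varphi)\exp\Lambda_n(v_n^\varphi)$, where $v_n^\varphi$ replaces the true shape by $\varphi$. By \eqref{eq:shape}, after translation to $[0,K]$, the functions $v_n^\varphi$ converge uniformly to their Gaussian counterparts $v^\varphi$.

We now use \eqref{eq:lik}. The first term converges in law to $\int v^\varphi\cdot dW$, jointly in $\varphi$, by Rebolledo's theorem. The compensator of the second term converges in probability to $\frac12\int(v^\varphi)^TI(t)v^\varphi ds$, and its martingale part has variance $O(d_n^2)$. So the posterior weights converge in law to those of the Gaussian problem. The posterior variance is a bounded continuous function of the weights. Since the sequence $b_n$ was arbitrary, the Bayes risk of this block converges to $\max_{l\le A}r(\pi_l;I(t),\beta'(t))$.

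Each block has length $Kd_n$. By Fatou's lemma, the lower limit in the theorem is at least
\[
\frac1K\int_0^\tau\max_{l\le A}r(\pi_l;I(t),\beta'(t))\,dt .
\]
Let $A\to\infty$ and then $K\to\infty$. We obtain the lower bound $\int\rho(I(t),\beta'(t))\,dt$, which is at least $\cR(\beta)/4$ by Lemma \ref{lem:bayes}.
\end{proof}

Neither Theorem \ref{th:oracle} nor the upper bound in Theorem \ref{th:minimax} holds for the componentwise estimator, with any constant that is free of the design.

\begin{ex}
Let $p=1$ and $\tau=1$, with no censoring before $\tau$. Let the covariate take the values $1-\epsilon$ and $1+\epsilon$ with equal probabilities, where $\epsilon\leq1/2$. In the original signs, take the decreasing functions $\beta_0(t)=2-t$ and $\beta_1(t)=9-8t$, and $\Theta=[1/2,10]^2$. The entries $I_{kk}$ are bounded uniformly in $\epsilon$. So by Theorem \ref{th:oracle}, $\cR(\beta)\le\cR_0(\beta)+\cR_1(\beta)\le C$ for all $\epsilon$.

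Let $\tilde\beta_k$ be the slope of the least concave majorant of Aalen's estimator $\hat B_k$. By \cite[Theorem 3]{am}, in the form displayed in its proof, $n^{1/3}(\tilde\beta_k(t)-\beta_k(t))$ converges in law for each $t\in(0,1)$. The limit is the slope at zero of the least concave majorant of $\beta_k's^2/2$ plus a Brownian motion with variance $\sigma_k^2(t)$. Here $\sigma_k^2(t)$ is the local asymptotic variance of $\hat B_k$. This slope has the law of $(4|\beta_k'|\sigma_k^2(t))^{1/3}Z$.

In terms of the Nelson--Aalen estimators $\hat A_\pm$ of the two groups,
\[
\hat B_0=\frac{(1+\epsilon)\hat A_--(1-\epsilon)\hat A_+}{2\epsilon},\qquad\hat B_1=\frac{\hat A_+-\hat A_-}{2\epsilon}.
\]
As $\epsilon\to0$, the functions $\epsilon^2\sigma_0^2$ and $\epsilon^2\sigma_1^2$ therefore converge uniformly to the same positive limit. The standard deviations of the two limit laws are thus of order $\epsilon^{-2/3}$, and their ratio tends to $8^{1/3}=2$. For small $\epsilon$, under any coupling, the sum of the two limits has second moment at least $c\epsilon^{-4/3}$. Also $u^TI(t)u\ge c(u_0+u_1)^2$, uniformly in $\epsilon$. Fatou's lemma gives
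\[
\liminf_{n\to\infty}n^{2/3}\E L(\tilde\beta-\beta)\ge c\,\epsilon^{-4/3}
\]
for all small $\epsilon$.
\end{ex}

\section{Discussion}\label{sec:disc}

For estimating the hazard, the joint monotone likelihood estimator asymptotically pays no more for $p+1$ unknown functions than the $p+1$ oracles pay together. Correlation between covariates whose effects are changing lowers the price. On shrinking neighbourhoods, its maximal risk is asymptotically within the factor $2^{10/3}$ of the minimax risk, for every design that satisfies our assumptions. The componentwise estimator has the same rate, but it can lose an arbitrarily large factor.

The results concern the loss $L$, which measures the error in the fitted hazard. They do not say that a single $\beta_k$ is estimated as well as by its oracle. Nor do they say that the joint estimator is better than the componentwise one in every model. The constants in Theorems \ref{th:oracle} and \ref{th:minimax} are free of $p$ and of the design, but these are held fixed as $n\to\infty$.

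Some questions remain. We know no closed form for $R(I,a)$ in the coupled case. We do not expect the factors $1/4$ and $2^{4/3}$ to be sharp. It would also be useful to know how fast $p$ may grow with $n$ before the oracle inequality fails.

\end{document}
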